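\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Hn}{\mathbf H_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Limits on the Number of Regressors for Tests in a Linear Model with Autoregressive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many regression coefficients $s$ can be tested with $n$ observations under a nuisance stationary autoregression of fixed order $p$. Take the tail and score conditions of Arslan, G\"uney, Jure\v{c}kov\'a and Tua\c{c}, and let $s=o(n/\log^{10}n)$. Their rank score test keeps its asymptotic level for all designs with leverages $O(\sqrt{s/n})$ if and only if $s=o(n^{2/3})$. We find its exact worst-case limiting size, and a change of normalization that restores the level in the whole range. We also find the limit for arbitrary tests, when the kurtosis is bounded and the autoregressive roots stay away from the unit circle. Every fixed signal-to-noise ratio is consistently detectable, for all designs, if and only if $(n-s)/n^{4p/(4p+1)}\to\infty$.
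\end{abstract}

\section{Introduction}

The asymptotic theory of rank score tests holds the number $s$ of regressors fixed, although a regression in time often contains many block effects or harmonics. Gutenbrunner et al.\ (1993) developed such tests for independent errors. Koul and Saleh (1995) introduced the autoregression rank scores, and Hallin and Jure\v{c}kov\'a (1999) used them for testing in autoregressive models. Arslan et al.\ (2020) applied them to the hypothesis of no regression under AR($p$) errors, and obtained a $\chi^2_s$ criterion that needs no estimate of the autoregression. This work was continued by Jure\v{c}kov\'a et al.\ (2023) and, for estimation, by Jure\v{c}kov\'a, Koul and Picek (2026), again for fixed $s$.

With independent errors, $s$ may grow quickly. Boos and Brownie (1995) treated rank tests with many groups, and Anatolyev (2012) and Steinberger (2016) the $F$ test with $s$ proportional to $n$. For time series, Gupta and Seo (2023) gave sufficient conditions for least squares tests of many restrictions; they admit stochastic regressors, under growth conditions such as $s^3=o(n)$. Nickell (1981) showed that many fixed effects bias the least squares estimator of an autoregression. Mikusheva and S{\o}lvsten (2023) expressed this kind of bias, for general regressors, through subdiagonal sums of the projection matrix. The same sums appear below.

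Concerning bounds for all tests, the smallest detectable squared norm of a regression in known Gaussian white noise has order $\sqrt s$; see Baraud (2002). Ingster et al.\ (2010) studied the effect of an unknown variance, with which a random signal can be confused. Preinerstorfer and P\"otscher (2016) proved negative results for autocorrelation robust tests, which arise as the autoregression approaches nonstationarity.

Here we determine how far the null distribution theorem of Arslan et al.\ (2020) extends in $s$, and how much further any test can go.
\begin{itemize}
\item Their criterion contains an explicit positive shift, of order $s^2/n$ in the worst case. Under the conditions of Section 3, the level is guaranteed exactly when $s=o(n^{2/3})$. For $s/n^{2/3}\to\infty$, a true hypothesis can be rejected with probability tending to one, even in a balanced one-way layout with independent normal errors.
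\item The shift comes only from the normalizing matrix, in which the regressors are adjusted for the lagged responses. Without this adjustment, and under the same conditions, the $\chi^2_s$ approximation holds for $s=o(n/\log^{10}n)$.
\item Let $m=n-s-1$, let the kurtosis be bounded and let the roots stay away from the unit circle. If $m/n^{4p/(4p+1)}\to\infty$, the smallest detectable squared norm, for the worst design, has exact order $\sqrt s\,(n/m)^{2p+1/2}$. If this ratio tends to zero, then for a trigonometric design a regression of any fixed signal-to-noise ratio can imitate a stationary Gaussian autoregression.
\end{itemize}
Thus a single nuisance coefficient can cost $n^{4/5}$ residual degrees of freedom. With independent normal errors, $m\to\infty$ is enough.

\section{Statement of the model}

The observations follow the model
\begin{equation}\label{model}
y_t=\beta_0+x_t^\top\beta^*+\eps_t,\qquad \Phi(B)\eps_t=u_t,\qquad t=1,\dots,n,
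\end{equation}
where $B$ is the backshift and $\Phi(z)=1-\varphi_1z-\dots-\varphi_pz^p$ has no zero in $|z|\le1$. The innovations $u_t$ are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. The errors are stationary, so that $\eps_t=\sum_{k\ge0}\psi_ku_{t-k}$ with geometrically decaying $\psi_k$. The order $p\ge1$ is fixed. The nonrandom regressors $x_t\in\mathbb R^s$ and their number $1\le s\le n-2$ may depend on $n$. The hypothesis is
$$\Hn:\ \beta^*=0,\qquad \beta_0,\ \Phi\ \text{and the law of }u_t\text{ unspecified}.$$

Let $X^*$ have rows $x_t^\top$, and assume that its centered columns are linearly independent. Let $P$ be the orthogonal projection on their span, and put
$$M=I-P-n^{-1}\one\one^\top,\qquad m=\tr M=n-s-1,\qquad \mu=PX^*\beta^*.$$
The \emph{Fourier vectors} are the $n-1$ nonzero vectors $(\cos\omega t)_{t\le n}$ and $(\sin\omega t)_{t\le n}$ with $\omega=2\pi j/n\in(0,\pi]$, normalized to length one. They form an orthonormal basis of $\one^\perp$, with entries at most $\sqrt{2/n}$ in absolute value. A \emph{trigonometric design} has $s$ of them, multiplied by $\sqrt n$, as columns.

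The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm. For i.i.d.\ centered pairs $(\xi_t,\zeta_t)$ with finite fourth moments, direct expansion gives
\begin{equation}\label{bilinear}
\Var\Big(\sum_{t,i}G_{ti}\xi_t\zeta_i\Big)\le C\|G\|_F^2 .
\end{equation}
The series for $\eps_t$ and the Minkowski inequality then yield
\begin{equation}\label{quadratic}
\Var(\eps^\top G\eps)\le C\sigma^4\|G\|_F^2,\qquad \E\|G\eps\|^2\le C\sigma^2\|G\|_F^2,
\end{equation}
where $C$ depends only on $\sum|\psi_k|$ and $\E u_t^4/\sigma^4$.

\section{Rank tests for $\Hn$ with many regressors}

In Sections 3 and 4 the error law is fixed, and the starting values $y_{1-p},\dots,y_0$ are observed. Let $Y$ have rows $(1,y_{t-1},\dots,y_{t-p})$. The autoregression rank scores $\hat a(\alpha)$, $0\le\alpha\le1$, maximize $y^\top a$ subject to
\begin{equation}\label{LP}
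Y^\top\big(a-(1-\alpha)\one\big)=0,\qquad a\in[0,1]^n.
\end{equation}
As usual, the solution is taken continuous and piecewise linear in $\alpha$. Write $\ba=\min(\alpha,1-\alpha)$. Our conditions on the distribution function $F$ of $u_t$, on the score function $J$ and on the design are as follows.
\begin{description}
\item[(F1)] $F$ has a positive continuous density $f$.
\item[(F2)] $f$ is monotone in both tails, and for some $b_0>0$, $r_0\ge1$,
$$-\log F(-x)\sim-\log(1-F(x))\sim b_0x^{r_0}\qquad(x\to\infty).$$
\item[(J)] $J$ is nondecreasing and nonconstant on $(0,1)$, and $J(1-\alpha)=-J(\alpha)$. Near $0$ and $1$ it is differentiable, with $J'(\alpha)\le C\ba^{-1-\delta}$ for some $0<\delta<1/4$.
\item[(X)] $h_n:=\max_tP_{tt}=O(\sqrt{s/n})$ and $s=o(n/\log^{10}n)$.
\end{description}
For fixed $s$ these follow from the assumptions of Arslan et al.\ (2020). In particular, their fourth moment and nonsingularity conditions give $h_n=O(n^{-1/2})$. Condition (J) covers the Wilcoxon, van der Waerden and sign scores. Trigonometric designs and balanced one-way layouts have $h_n\le2s/n$.

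Put $\hat b=-\int_0^1J(\alpha)\,d\hat a(\alpha)$ and $A^2=\int_0^1J^2$. Let $H$ be the projection on the columns of $Y$. The criterion of Arslan et al.\ is $\T_n=S_n^\top Q_n^{-1}S_n/A^2$, where
$$S_n=n^{-1/2}X^{*\top}(I-H)\hat b,\qquad Q_n=n^{-1}X^{*\top}(I-H)X^*.$$
Their test of level $\tau\in(0,1)$ rejects when $\T_n$ exceeds the quantile $\chi^2_s(1-\tau)$.

By (\ref{LP}) and $\int J=0$ we have $H\hat b=0$. Hence, if $Q_n$ is replaced by the sample covariance matrix of the regressors, the criterion becomes
$$\T_n^\circ=\hat b^\top P\hat b/A^2 .$$
For fixed $s$, this covariance matrix is the one used by Jure\v{c}kov\'a, Koul and Picek (2026).

To describe the difference of the two criteria, let $\sigma^2\Gamma$ be the covariance matrix of $(\eps_1,\dots,\eps_p)$, and let $\rho>0$ be the correlation of $u_t$ and $J(F(u_t))$. Define $v,g(\omega)\in\mathbb R^p$ by
$$v_j=\sum_{k\ge0}\psi_k\sum_{t=1}^{n-j-k}P_{t+j+k,\,t},\qquad g_j(\omega)=\sum_{k\ge0}\psi_k\cos\big((j+k)\omega\big),$$
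and put
\begin{equation}\label{Delta}
\Delta_n=\frac{\rho^2}{n}\,v^\top\Gamma^{-1}v,\qquad \Lambda=\max_{0\le\omega\le\pi}g(\omega)^\top\Gamma^{-1}g(\omega).
\end{equation}
Since $g_j(0)=1/\Phi(1)$, we have $\Lambda>0$. For independent errors $\Lambda=p$, and for $p=1$ we get $\Lambda=(1+|\varphi_1|)/(1-|\varphi_1|)$.

\section{Asymptotic behavior of the rank tests}

Let $N$ be the standard normal distribution function and $z_{1-\tau}=N^{-1}(1-\tau)$.

\begin{theorem}\label{T1}
Let (F1), (F2), (J) and (X) hold. Then, under $\Hn$:
\begin{description}
\item[(i)] $\sup_x|\Pr(\T_n^\circ\le x)-\Pr(\chi^2_s\le x)|\to0$.
\item[(ii)] $\T_n=\T_n^\circ+\Delta_n+o_p(\Delta_n+\sqrt s)$. The rejection probability $\tau_n$ of the test based on $\T_n$ satisfies
\begin{equation}\label{size}
\tau_n=\Pr\big(\chi_s^2+\Delta_n>\chi^2_s(1-\tau)\big)+o(1).
\end{equation}
In particular, $\tau_n\to\tau$ if and only if $\Delta_n=o(\sqrt s)$.
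\item[(iii)] If $s^{3/2}/n\to\lambda\in[0,\infty]$, then
\begin{equation}\label{worst}
\limsup_{n\to\infty}\tau_n\le N\big(\rho^2\Lambda\lambda/\sqrt2-z_{1-\tau}\big),
\end{equation}
and there are trigonometric designs for which $\tau_n$ converges to this bound.
\end{description}
\end{theorem}

The threshold $n^{2/3}$ is therefore sharp for every admitted $\Phi$, $F$ and $J$. As an example, divide the series into $s+1$ consecutive groups of equal length and test the equality of their means. Then
$$\sum_tP_{t+k,t}=(s+1)\big(1-k(s+1)/n\big)_+-(1-k/n)_+,$$
so that $v/s\to g(0)$. For $p=1$ and $\varphi_1\ge0$ this layout attains (\ref{worst}). With normal innovations, van der Waerden scores, $\varphi_1=1/2$ and $s\sim n^{2/3}$, a nominal level of $0.05$ becomes $0.68$ in the limit.

For fixed $s$, part (ii) gives $\T_n-\T_n^\circ=o_p(1)$. The correction then changes nothing under contiguous alternatives.

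The proof needs a H\'ajek representation that is accurate in $s$ directions at once. We obtain it in two lemmas. The main point is that the remainders are built from stationary sequences, whose means are annihilated by $P$. Throughout, $n$ is large and the constants do not depend on $\alpha$.

Fix $0<\kappa<1/4-\delta$ and put
$$\nu=\kappa/4,\quad \mathcal I_n=\{\alpha:\ba\ge n^{\kappa-1}\},\quad q_\alpha=F^{-1}(\alpha),$$
$$a_t(\alpha)=1\{u_t>q_\alpha\},\quad b_t=J(F(u_t)).$$
By (J), $|J(\alpha)|\le C\ba^{-\delta}$, the $b_t$ are symmetric with $\E b_t^4<\infty$, and $\int\ba^{1/4-2\nu}dJ<\infty$.

For large $x$, monotonicity gives $(F(2x)-F(x))/x\le f(x)\le1-F(x-1)$. Hence $-\log f(x)\sim b_0x^{r_0}$, and similarly in the left tail. With (F1) and (F2) this shows
\begin{equation}\label{density}
c\,\ba^{1+\nu}\le f(q_\alpha+x)\le C\ba^{1-\nu},\qquad |x|\le2,\quad 0<\alpha<1 .
\end{equation}

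Let $z_t=(1,\eps_{t-1},\dots,\eps_{t-p})^\top$ and $\ell=\lceil C_0\log n\rceil$. Delete from the series for $z_t$ all innovations earlier than $u_{t-\ell}$, and replace the result by $0$ if its norm exceeds $\ell$. Call this vector $\tilde z_t$; it is a function of $u_{t-\ell},\dots,u_{t-1}$. The innovations have an exponential moment and the $\psi_k$ decay geometrically. So, for large $C_0$, the event
$$\Omega_n=\Big\{\max_{t\le n}\|z_t-\tilde z_t\|\le n^{-2}\Big\}$$
has probability at least $1-1/n$. For $\alpha\in\mathcal I_n$ define
\begin{gather*}
r_\alpha=\ell^2n^{-1/2}\ba^{-1/2-\nu},\qquad \Theta_\alpha=\{\theta\in n^{-2}\mathbb Z^{p+1}:\|\theta\|\le r_\alpha\},\\
\xi_t(\alpha,\theta)=1\{u_t>q_\alpha+\tilde z_t^\top\theta\}-a_t(\alpha).
\end{gather*}
Then $\ell r_\alpha\le\ell^3n^{-\kappa/4}\le1$, and $\log|\Theta_\alpha|\le C\ell$.

\begin{lemma}\label{L1}
Under the conditions of Theorem \ref{T1}, for all $\alpha\in\mathcal I_n$,
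$$\E\min_{\theta\in\Theta_\alpha}\|\hat a(\alpha)-a(\alpha)-\xi(\alpha,\theta)\|_1\le C\ell .$$
\end{lemma}

\begin{proof}
Under $\Hn$, the rows of $Y$ are an invertible linear image of the $z_t$, and $y_t-u_t$ is linear in $z_t$. By linear programming duality there is $\hat\theta$ such that $\hat a_t=1$ when $u_t>q_\alpha+z_t^\top\hat\theta$, and $\hat a_t=0$ when $u_t<q_\alpha+z_t^\top\hat\theta$. We first show that $\|\hat\theta\|\le r_\alpha$ outside an event of probability $C/n$.

By (\ref{LP}),
$$U:=\sum_tz_t(a_t-1+\alpha)=\sum_tz_t(a_t-\hat a_t).$$
With $\tilde z_t$ in place of $z_t$, each coordinate of the first sum is a martingale with increments at most $\ell$ and predictable variation at most $n\ba\ell^2$. Since $n\ba\ge n^\kappa$, the inequality of Freedman (1975) and the bound on $\Pr(\Omega_n)$ give
\begin{equation}\label{U}
\|U\|\le C\ell^{3/2}\sqrt{n\ba}\qquad\text{with probability at least }1-C/n.
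\end{equation}

Choose a basis $\zeta_0,\dots,\zeta_p$ of $\mathbb R^{p+1}$ whose vectors have first coordinate $1$. Choose $c_0>0$ with $\max_j|e^\top\zeta_j|\ge3c_0$ for all unit vectors $e$. The vector $(\eps_{t-1},\dots,\eps_{t-p})$ has a positive density, so $\Pr(\|\tilde z_t-\zeta_j\|\le c_0)\ge c$. Let
$$N_j^\pm=\#\{t\le n:\ \|\tilde z_t-\zeta_j\|\le c_0,\ \ 0<\pm(u_t-q_\alpha)<c_0r_\alpha\}.$$
Each residue class of $t$ modulo $\ell+1$ contributes a binomial variable. By (\ref{density}), its mean is at least $cnr_\alpha\ba^{1+\nu}/\ell=c\ell\sqrt{n\ba}\ge cn^{\kappa/2}$. The Chernoff bound gives
\begin{equation}\label{counts}
\min_{j,\pm}N_j^\pm\ge c\ell^2\sqrt{n\ba}\qquad\text{with probability at least }1-C/n.
\end{equation}

Suppose that $\Omega_n$ occurs and $\|\hat\theta\|>r_\alpha$, and put $e=\hat\theta/\|\hat\theta\|$. By the defining property of $\hat\theta$, every term $e^\top z_t(a_t-\hat a_t)$ is nonnegative. Choose $j$ and a sign with $\pm e^\top\zeta_j\ge3c_0$. An index counted in $N_j^\pm$ has $\pm e^\top z_t\ge c_0$ and $a_t-\hat a_t=\pm1$. Thus $\|U\|\ge c_0N_j^\pm$, which is incompatible with the inequalities in (\ref{U}) and (\ref{counts}). This proves the bound on $\hat\theta$.

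Now suppose that $\Omega_n$ occurs and $\|\hat\theta\|\le r_\alpha$. Rounding the coordinates of $\hat\theta$ toward zero gives $\theta\in\Theta_\alpha$ with $\max_t|z_t^\top\hat\theta-\tilde z_t^\top\theta|\le1/n$. Consequently $\hat a_t-a_t=\xi_t(\alpha,\theta)$ for all but
$$N_\theta=\#\{t:|u_t-q_\alpha-\tilde z_t^\top\theta|\le1/n\}$$
indices. For fixed $\theta$, successive conditioning and the boundedness of $f$ give $\E \exp N_\theta\le(1+C/n)^n\le C$. Hence $\E\max_\theta N_\theta\le\log(C|\Theta_\alpha|)\le C\ell$. On the exceptional event the norm in the lemma is at most $n$, so this event contributes at most $C$.
\end{proof}

\begin{lemma}\label{L2}
Under the conditions of Theorem \ref{T1},
$$\|P(\hat b-b)\|^2=o_p(\sqrt s),\qquad b^\top P(\hat b-b)=o_p(\sqrt s).$$
\end{lemma}

\begin{proof}
Integration by parts gives $\hat b_t=\int(\hat a_t(\alpha)-1+\alpha)\,dJ(\alpha)$; the boundary terms vanish because $|\hat a_t(\alpha)-1+\alpha|\le n\ba$. Almost surely the same formula connects $b_t$ with $a_t$. Let $\theta_\alpha$ be the first minimizer in Lemma \ref{L1}, in a fixed ordering of the lattice, and write
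$$\hat b-b=R^{(0)}+R^{(1)},\qquad R^{(1)}=\int_{\mathcal I_n}\xi(\alpha,\theta_\alpha)\,dJ(\alpha).$$
It suffices to prove both assertions for each part.

\emph{The part $R^{(0)}$.} We have $\E\|\hat a(\alpha)-a(\alpha)\|_1\le2n\ba$ for all $\alpha$. Hence, by Lemma \ref{L1},
$$\E\|R^{(0)}\|_1\le2n\int_{\mathcal I_n^c}\ba\,dJ+C\ell\int_{\mathcal I_n}dJ\le Cn^{\delta+\kappa}.$$
As $\delta+\kappa<1/4$, condition (X) gives $\|PR^{(0)}\|^2\le h_n\|R^{(0)}\|_1^2=o_p(\sqrt s)$.

With probability tending to one, $\max_t|b_t|\le n^{1/4}$. The variables $b_t1\{|b_t|\le n^{1/4}\}$ are centered, $\sum_iP_{ti}^2\le h_n$ and $|P_{ti}|\le h_n$. The Bernstein inequality therefore yields
$$\|Pb\|_\infty=O_p\big(\sqrt{h_n\ell}+h_nn^{1/4}\ell\big)=O_p(\ell\sqrt s\,n^{-1/4}).$$
It follows that $|b^\top PR^{(0)}|\le\|Pb\|_\infty\|R^{(0)}\|_1=o_p(\sqrt s)$.

\emph{A maximal inequality.} Fix $\alpha\in\mathcal I_n$ and put $\bar\xi_t(\theta)=\xi_t(\alpha,\theta)-\E\xi_t(\alpha,\theta)$. For all $\theta\in\Theta_\alpha$,
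$$|\xi_t(\alpha,\theta)|\le V_t:=1\{|u_t-q_\alpha|\le\ell r_\alpha\}.$$
By (\ref{density}), $\E V_t\le C\eta_\alpha$, where $\eta_\alpha=\ell^3n^{-1/2}\ba^{1/2-2\nu}$. We claim that, for nonrandom vectors $w_t$ of any Euclidean space,
\begin{equation}\label{maximal}
\E\max_{\theta\in\Theta_\alpha}\Big\|\sum_tw_t\bar\xi_t(\theta)\Big\|\le C\ell\Big(\eta_\alpha\sum_t\|w_t\|^2\Big)^{1/2}.
\end{equation}
Within one residue class modulo $\ell+1$ the summands are independent, and we may symmetrize. Given the innovations, the norm of each resulting Rademacher sum is sub-Gaussian with parameter at most $C(\sum\|w_t\|^2V_t)^{1/2}$ (Ledoux and Talagrand, 1991, Chapters 4 and 6). The maximum over $\Theta_\alpha$ costs a factor $C\sqrt\ell$. Taking expectations and summing over the classes by the Cauchy--Schwarz inequality gives (\ref{maximal}).

\emph{The norm of $PR^{(1)}$.} By stationarity $\E\xi_t(\alpha,\theta)$ does not depend on $t$. Since $P\one=0$, we have $P\xi(\alpha,\theta)=P\bar\xi(\theta)$ for every $\theta$. Apply (\ref{maximal}) to the columns of $P$ and integrate:
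$$\E\|PR^{(1)}\|\le C\ell\sqrt s\int_{\mathcal I_n}\sqrt{\eta_\alpha}\,dJ\le C\ell^{5/2}s^{1/2}n^{-1/4}=o(s^{1/4}).$$
The last step uses $s=o(n/\log^{10}n)$.

\emph{The product $b^\top PR^{(1)}$.} Let $W_i=\{i-\ell,\dots,i\}$. Split $\sum_{t,i}P_{ti}b_t\bar\xi_i(\theta)$ into the sum $\Sigma_1(\theta)$ over $t\in W_i$ and the remaining sum $\Sigma_2(\theta)$.

If $V_i=1$, then (\ref{density}) shows that $F(u_i)$ and $1-F(u_i)$ are at least $c\ba^{1+\nu}$, so $|b_i|\le C\ba^{-1/4}$. For $t\ne i$, the variables $b_t$ and $V_i$ are independent. Using $|\bar\xi_i|\le V_i+\E V_i$ and $|P_{ti}|\le(P_{tt}+P_{ii})/2$, we get
$$\E\max_\theta|\Sigma_1(\theta)|\le C\ell s\,\ba^{-1/4}\eta_\alpha.$$

For $\Sigma_2$ we adapt the decoupling by random selectors (see Vershynin, 2018, Section 6.1). Put each integer into a set $\mathcal A$ with probability $1/(\ell+2)$, independently of everything else. For $t\notin W_i$, the event $\{t\in\mathcal A,\ W_i\cap\mathcal A=\emptyset\}$ has a probability $\pi_0\ge c/\ell$ that does not depend on $t,i$. Thus
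$$\Sigma_2(\theta)=\pi_0^{-1}\E_{\mathcal A}\sum_{i:\,W_i\cap\mathcal A=\emptyset}w_i\bar\xi_i(\theta),\qquad w_i=\sum_{t\in\mathcal A,\ 1\le t\le n}P_{ti}b_t .$$
Given $\mathcal A$, the weights are independent of all the $\bar\xi_i$ in this sum, and $\E\sum_iw_i^2\le A^2s$. Applying (\ref{maximal}) conditionally gives $\E\max_\theta|\Sigma_2(\theta)|\le C\ell^2\sqrt{s\eta_\alpha}$.

Integrating both bounds with respect to $dJ$, we obtain
$$\E|b^\top PR^{(1)}|\le C\big(\ell^4sn^{-1/2}+\ell^{7/2}s^{1/2}n^{-1/4}\big)=o(\sqrt s),$$
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) By Lemma \ref{L2}, $\T_n^\circ=b^\top Pb/A^2+o_p(\sqrt s)$. It is enough to consider subsequences along which $s$ is constant or tends to infinity. In the first case, $h_n\to0$ and the multivariate Lindeberg theorem applies.

In the second case, the diagonal part of $b^\top Pb$ has mean $A^2s$ and variance at most $Ch_ns=o(s)$. For the rest we use de Jong (1987, Theorem 5.2): a quadratic form in i.i.d.\ standardized variables, with a symmetric matrix of zero diagonal, is asymptotically normal if the ratio of the operator norm to the Frobenius norm tends to zero. The off-diagonal part of $P$ has operator norm at most $1$ and squared Frobenius norm $s(1+o(1))$. Hence $(\T_n^\circ-s)/\sqrt{2s}$ is asymptotically standard normal, as is $(\chi^2_s-s)/\sqrt{2s}$.

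(ii) Let $Z$ be the $n\times p$ matrix $(\eps_{t-j})$. By (\ref{quadratic}), $\E\|(I-M)Z\|_F^2\le Cs$. The ergodic theorem then gives $n^{-1}Z^\top MZ\to\sigma^2\Gamma$ in probability. In particular, $Q_n$ is invertible with probability tending to one.

By definition, $A^2\T_n$ is the squared norm of the projection of $\hat b$ on the columns of $(I-H)X^*$. Since $H\hat b=0$, we may instead project on the span of $\one$, $X^*$ and $Z$. This span is the orthogonal sum of the ranges of $\one$, $P$ and $MZ$. Moreover $\one^\top\hat b=0$ and $Z^\top M\hat b=-Z^\top P\hat b$. We obtain the identity
\begin{equation}\label{identity}
\T_n=\T_n^\circ+A^{-2}(Z^\top P\hat b)^\top(Z^\top MZ)^{-1}(Z^\top P\hat b).
\end{equation}

The $j$th coordinate of $Z^\top Pb$ is $\sum_k\psi_k\sum_{t,i}P_{ti}u_{t-j-k}b_i$. Its mean is $\rho\sigma Av_j$, and by (\ref{bilinear}) its variance is $O(s)$. By Lemma \ref{L2},
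$$\|Z^\top P(\hat b-b)\|\le\|PZ\|_F\|P(\hat b-b)\|=o_p(s^{3/4}).$$
Since $s=o(n)$, it follows that $n^{-1/2}Z^\top P\hat b=\rho\sigma A\,n^{-1/2}v+o_p(s^{1/4})$. Substitution in (\ref{identity}) gives the expansion of $\T_n$.

Along a subsequence with $\Delta_n/\sqrt s$ bounded, the remainder is $o_p(\sqrt s)$. Then (\ref{size}) follows from (i), because the distribution functions of $\chi^2_s/\sqrt s$ are uniformly equicontinuous. Along a subsequence with $\Delta_n/\sqrt s\to\infty$, both sides of (\ref{size}) tend to one. The last assertion of (ii) follows from (\ref{size}).

(iii) For a unit vector $e\in\mathbb R^n$,
$$\sum_{t=1}^{n-k}e_{t+k}e_t=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(k\omega)\,\Big|\sum_te_t\exp(\mathrm it\omega)\Big|^2d\omega .$$
Summing over an orthonormal basis of the range of $P$ shows that $v/s$ is the mean of $g(\omega)$ under a probability measure. By the Jensen inequality, $\Delta_n\le\rho^2\Lambda s^2/n$.

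For a Fourier vector of frequency $\omega$, the sum on the left is $\cos(k\omega)+O(k/n)$, because its cyclic version equals $\cos(k\omega)$. Take the $s$ Fourier vectors whose frequencies are nearest to a maximizer $\omega_0$ in (\ref{Delta}). These frequencies are $\omega_0+O(s/n)$. Hence $v/s\to g(\omega_0)$ and $\Delta_n\sim\rho^2\Lambda s^2/n$.

Both claims now follow from (\ref{size}). For $\lambda=0$ we have $\Delta_n=o(\sqrt s)$, and for $\lambda>0$ we use the normal approximation of $\chi^2_s$.
\end{proof}

\section{Asymptotic behavior of arbitrary tests}

Theorem \ref{T1} does not cover $s$ of order $n/\log^{10}n$ or larger. We now admit all values of $s$ and all tests. In this section the data are $y_1,\dots,y_n$; any starting values that a test needs are counted among them. Conditions (F1), (F2) and (X) are dropped.

Fix $K\ge3$. Let $\mathcal E_K$ be the class of error laws in (\ref{model}) with $\sigma>0$ arbitrary and
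$$|\Phi(z)|\ge1/K\quad(|z|\le1),\qquad \E u_t^4\le K\sigma^4 .$$
The minimax risk of a design is
$$\mathcal R(X^*,R)=\inf_\phi\Big\{\sup_{\mu=0}\E\phi+\sup_{\|\mu\|^2\ge R\sigma^2}\E(1-\phi)\Big\}.$$
Here $\phi$ runs over all tests, and the suprema are also taken over $\beta_0$ and $\mathcal E_K$. Let $X^*_{\rm low}$ be the trigonometric design with the $s$ lowest frequencies, and put
$$d_n=\sqrt m\,(m/n)^{2p},\qquad R_n=\sqrt{sn}/d_n=\sqrt s\,(n/m)^{2p+1/2}.$$

\begin{theorem}\label{T2}
For every $\gamma\in(0,1)$ there are $c_*,C_*>0$, depending only on $p,K,\gamma$, with the following properties.
\begin{description}
\item[(i)] If $d_n\ge C_*$, then $\mathcal R(X^*,C_*R_n)\le\gamma$ for every design.
\item[(ii)] If $n\ge C_*$, then $\mathcal R\big(X^*_{\rm low},\,c_*\min(R_n,n)\big)\ge1-\gamma$.
\end{description}
Moreover, for the design $X^*_{\rm low}$:
\begin{description}
\item[(iii)] Let $d_n\to0$ and $R>0$. There is a stationary Gaussian AR($p$) law under $\Hn$, not depending on $n$, with expectation $\E_0$, such that all tests $\phi_n$ satisfy
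$$\inf\E\phi_n\le\E_0\phi_n+o(1).$$
The infimum is over the alternatives with independent standard normal errors and $\|\mu\|^2\ge Rn$.
\end{description}
\end{theorem}

If $d_n\to\infty$, then $R_n=o(n)$. If $d_n$ is bounded along a subsequence, then $R_n\ge cn$ along it. Hence
$$\sup_{X^*}\mathcal R(X^*,Rn)\to0\ \text{ for every }R>0\quad\Longleftrightarrow\quad\frac{n-s}{n^{4p/(4p+1)}}\to\infty .$$
The test used for (i) depends on $K$ and is not a rank test. Its purpose is to show that the lower bound is sharp.

Let $L$ be the average of the $n\times n$ cyclic shift matrix and its transpose. Then $L\one=\one$, and a Fourier vector of frequency $\omega$ is an eigenvector with eigenvalue $\cos\omega$. For a smooth function with $w(\cos\omega)=\sum_kw_k\exp(\mathrm ik\omega)$, let $T(w)=(w_{t-i})$ be the corresponding Toeplitz matrix. The $(t,i)$ entry of $w(L)$ is the sum of the $w_k$ over $k\equiv t-i$ modulo $n$. Therefore
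\begin{equation}\label{circulant}
\sum_{t,i}\big|(T(w)-w(L))_{ti}\big|\le\sum_k|k||w_k| .
\end{equation}

Let $\mathcal P$ be the space of real polynomials of degree at most $p$. For $q\in\mathcal P$ put $\|q\|_M=\|Mq(L)\|_F$ and $\|q\|_\infty=\max_{[-1,1]}|q|$. The next lemma is the source of the exponent.

\begin{lemma}\label{L3}
If $m\ge8p$, then $\|q\|_M\ge c\,d_n\|q\|_\infty$ for every design and every $q\in\mathcal P$, with $c$ depending only on $p$.
\end{lemma}

\begin{proof}
Let $q\neq0$ and $\eta=(m/(4pn))^2$. Suppose that $x\in[-1,1]$ is at distance at least $\eta$ from every complex root $x_0$ of $q$. Then $|x'-x_0|\le3|x-x_0|/\eta$ for all $x'\in[-1,1]$, so $|q(x)|\ge(\eta/3)^p\|q\|_\infty$.

An interval of length $2\eta$ contains at most $n\sqrt\eta+2$ eigenvalues of $L$, counted with multiplicity. Hence the bound on $|q|$ fails for at most $m/4+2p\le m/2$ of them. Since $M$ is a projection of rank $m$, the trace $\tr(Mq(L)^2)$ is at least the sum of the $m$ smallest eigenvalues of $q(L)^2$. Thus $\|q\|_M^2\ge(m/2)(\eta/3)^{2p}\|q\|_\infty^2$.
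\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) To a pair $(\sigma,\Phi)$ admitted in $\mathcal E_K$ assign $h\in\mathcal P$ by $h(\cos\omega)=|\Phi(\exp \mathrm i\omega)|^2/\sigma^2$. Then
\begin{equation}\label{hbounds}
K^{-2}\le\sigma^2h\le4^p\quad\text{on }[-1,1],
\end{equation}
and the errors have covariance matrix $T(1/h)$. The $\psi_k$ decay geometrically, uniformly over $\mathcal E_K$. By (\ref{quadratic}) and (\ref{circulant}), for every matrix $G$,
\begin{equation}\label{concentration}
\E\big(\eps^\top G\eps-\tr(Gh(L)^{-1})\big)^2\le C\sigma^4\|G\|_F^2 .
\end{equation}

The test accepts $\Hn$ if and only if some admitted pair $(\sigma,\Phi)$ satisfies, for all $q\in\mathcal P$ and $j=0,\dots,p$,
\begin{align}
\|Py\|^2&\le\tr(Ph(L)^{-1})+C_1\sigma^2\sqrt s,\label{a}\\
\big|y^\top Mq(L)h(L)y-\tr(Mq(L))\big|&\le C_1\|q\|_M,\label{b}\\
\|Mq(L)L^jy\|&\le C_1\sigma\|q\|_M.\label{c}
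\end{align}
As $m\ge d_n^2$, Lemma \ref{L3} applies when $C_*$ is large. Let $q_0,\dots,q_p$ be an orthonormal basis of $\mathcal P$ for the Euclidean norm $\|\cdot\|_M$.

None of the statistics depends on the intercept. Under $\Hn$, apply the Chebyshev inequality, with (\ref{quadratic}) and (\ref{concentration}), to the basis polynomials and extend by linearity. For large $C_1$, the true pair satisfies (\ref{a})--(\ref{c}) with probability at least $1-\gamma/2$.

Now consider an alternative with true polynomial $h_0$. The test is scale invariant, so we may take the true innovation variance to be $1$. Put $G_{ij}=Mq_i(L)L^j$ and $D=\max_{i,j\le p}\|G_{ij}\mu\|$. Then $\|G_{ij}\|_F\le1$. Since $M\mu=0$, we have $y^\top G_{ij}y=\eps^\top G_{ij}\eps+\eps^\top G_{ij}\mu$. So, with probability at least $1-\gamma/2$, for all $i,j$,
\begin{align}
\|Py\|^2&\ge\tfrac12\|\mu\|^2+\tr(Ph_0(L)^{-1})-C\sqrt s,\label{a1}\\
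\big|y^\top G_{ij}y-\tr(G_{ij}h_0(L)^{-1})\big|&\le C(1+D),\label{b1}\\
\|G_{ij}\eps\|&\le C.\label{c1}
\end{align}

Suppose that these inequalities hold and that some pair $(\sigma,\Phi)$ satisfies (\ref{a})--(\ref{c}). From (\ref{c}) and (\ref{c1}), $D\le C(1+\sigma)$. By (\ref{hbounds}), the coefficients of $h$ are at most $C\sigma^{-2}$ in absolute value. Hence (\ref{b}) and (\ref{b1}) give, for every $q\in\mathcal P$,
$$\big|\tr\big(Mq(L)(h-h_0)(L)\,h_0(L)^{-1}\big)\big|\le C(1+\sigma^{-2})\|q\|_M .$$
For $q=h-h_0$ the left side is at least $4^{-p}\|q\|_M^2$. By Lemma \ref{L3},
$$\|h-h_0\|_\infty\le C(1+\sigma^{-2})/d_n .$$
When $d_n$ is large, this and (\ref{hbounds}) first give $\sigma^{-2}\le C$. They then give $\|h-h_0\|_\infty\le C/d_n$, $h\ge K^{-2}/2$ and $\sigma^2\le C$. Comparing (\ref{a}) with (\ref{a1}), we find
$$\|\mu\|^2\le C(s/d_n+\sqrt s)\le CR_n,$$
because $s\le n$ and $d_n\le\sqrt n$. Thus, for large $C_*$ and $\|\mu\|^2\ge C_*R_n$, the test rejects with probability at least $1-\gamma/2$.

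(ii) We use the standard comparison of one null law with a mixture of alternatives. First let $s<n/2$, so that $R_n\le C\sqrt s$. Here the classical argument suffices. Take standard normal errors, and let the $s$ Fourier coefficients of $\mu$ be $\pm\vartheta$ with independent random signs, where $\vartheta^2=c_1/\sqrt s$. Then $\|\mu\|^2=c_1\sqrt s$. The $\chi^2$ divergence from the null law is $\cosh^s(\vartheta^2)-1\le\exp(c_1^2/2)-1$, which is small for small $c_1$.

Now let $s\ge n/2$. For $0<a<1$ put
$$h_a(x)=1-a\big((1+x)/2\big)^p,\qquad w=1/h_a-1\ge0,\qquad W=T(w).$$
By the Fej\'er--Riesz theorem, $h_a(\cos\omega)=|\Phi_a(\exp\mathrm i\omega)|^2/\sigma_a^2$, where $\Phi_a$ is a real polynomial of degree $p$ with $\Phi_a(0)=1$ and no zero in $|z|\le1$. Thus $I+W$ is the covariance matrix of a stationary AR($p$) process. The maximum and minimum modulus principles give $\sigma_a\ge1$ and $|\Phi_a|^2\ge1-a$ on the disc. So its Gaussian version belongs to $\mathcal E_K$ when $a\le1/2$.

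For $a\le a_0<1$, with constants depending on $a_0$ and $p$,
$$a\cos^{2p}(\omega/2)\le w(\cos\omega)\le Ca\cos^{2p}(\omega/2),\qquad \sum_k|k||w_k|\le Ca .$$
The last bound holds because $w(\cos\omega)/a$ has a uniformly bounded third derivative. The range of $M$ is spanned by $m$ Fourier vectors with frequencies within $\pi m/n$ of $\pi$. Hence $\|w(L)M\|_F\le Ca\,d_n$ and $M_{tt}\le2m/n$. Together with (\ref{circulant}), this gives
\begin{equation}\label{WM}
\|WM\|_F\le Ca\big(d_n+\sqrt{m/n}\big).
\end{equation}

Let $\zeta$ and $\eps$ be independent centered normal vectors with covariance matrices $W$ and $I$. Compare
$$y=\zeta+\eps\qquad\text{with}\qquad y=(I-M)\zeta+\eps .$$
The first is the autoregression just constructed, and it satisfies $\Hn$. The second is a mixture of models (\ref{model}) with independent standard normal errors and $\mu=P\zeta$. Their covariance matrices $\Sigma_0,\Sigma_1$ are both at least $I$, and
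$$G:=\Sigma_0-\Sigma_1=MW+(I-M)WM.$$
The sum of the two Kullback--Leibler divergences is
$$\tfrac12\tr(\Sigma_0^{-1}G\Sigma_1^{-1}G)\le\tfrac12\|G\|_F^2\le2\|WM\|_F^2.$$
By the Pinsker inequality, the total variation distance is at most $\|WM\|_F$. Therefore, for every test $\phi$ and every $R'>0$,
\begin{equation}\label{lecam}
\inf_{\|\mu\|^2\ge R'}\E\phi\le\E_0\phi+Ca\big(d_n+\sqrt{m/n}\big)+\Pr(\|P\zeta\|^2<R'),
\end{equation}
where the infimum is over alternatives with independent standard normal errors.

For large $n$, at least $n/4$ columns of the design have frequency at most $\pi/2$. By (\ref{circulant}),
$$\E\|P\zeta\|^2=\tr(PW)\ge\tr(Pw(L))-Ca\ge2^{-p-3}an.$$
Also $\Var\|P\zeta\|^2\le2n\max w^2\le Ca^2n$. Take $a_0=1/2$, $a=c_1/(1+d_n)$ and $R'=2^{-p-4}an$. The last two terms in (\ref{lecam}) then sum to at most $Cc_1+C/n$, which is below $\gamma$ for small $c_1$ and large $n$. Since $R'\ge c\min(R_n,n)$, this proves (ii).

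(iii) Now $m=o(n)$. Because $1-\cos^{2p}(\omega/2)=O(\omega^2)$, monotone convergence gives
$$w_0=\frac1{2\pi}\int_{-\pi}^{\pi}w(\cos\omega)\,d\omega\to\infty\qquad\text{as }a\uparrow1.$$
Fix $a$ with $w_0>R$. Then $\E\|P\zeta\|^2=nw_0+O(m+1)$ and $\Var\|P\zeta\|^2=O(n)$. With $R'=Rn$, the last two terms in (\ref{lecam}) tend to zero.
\end{proof}

\end{document}
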